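# MODULAR SCAFFOLD SAMPLING: WHICH COMBINATIONS OF LANGUAGE MODELS ARE TRACTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Globally normalized combinations of language models, such as their minimum or a generalized mean, can be sampled exactly by adaptive rejection. The cost can grow exponentially with the output length when the models disagree. We ask which operations are inherently expensive, and answer the question for finite-state models such as hidden Markov models. For every expression built from sums, products, quotients, minima, maxima and rational powers, either the combination can be sampled *exactly in expected polynomial time, however much the models disagree*, or even approximate sampling is NP-hard. An explicit criterion separates the two cases. Every monotone expression is tractable, and remains so under an arbitrary context-free constraint. Contrast is hard. The algorithm also applies beyond finite-state models. It needs only a *scaffold*: a list of prefix features that approximately factor the target, with suffix factors that may remain unknown. Scaffolds are closed under all monotone operations of polynomial growth. With $R$ features and approximation factor $\kappa$, an exact sample of length $L$ takes $O(\kappa RL(L+\log\kappa R))$ expected prefix expansions.

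## 1 INTRODUCTION

An ensemble of language models (LMs) $P_1,\dots,P_K$ gives each output $w$ a weight $f(P_1(w),\dots,P_K(w))$ and divides by the total weight $Z$. Operations that reward consensus, such as the minimum, outperform averaging in experiments (Chan et al., 2026). They also make $Z$ small, because disagreement at each token compounds along the sequence. We would like a sampler that is **exact** and whose cost is **independent of this disagreement**.

**Exact methods.** Modular Adaptive Rejection Sampling (MARS; Anonymous, 2027) handles a whole algebra of operations by composing upper bounds, called envelopes. Its cost guarantee scales with $1/Z$. Its authors report timeouts when the models disagree strongly, and prove exponential next-token query bounds for tempering and contrast. These results leave open whether the difficulty lies in the operations or in how little the sampler knows about each model.

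**Approximate methods.** Sequential Monte Carlo (SMC) and backtracking have polynomial guarantees when they are given a good estimate of the target weight below each prefix (Rohatgi et al., 2025; Golowich et al., 2026). Such estimates do not compose. For one LM the weight below $u$ is exactly $P(u)$, but $P_1(u)$ and $P_2(u)$ do not reveal whether the two models agree on any continuation.

**Our approach.** We describe each model by several prefix features, such as the forward probabilities of its hidden states. The weight below a prefix is then roughly a nonnegative combination of its features. The coefficients depend on the future, and we never estimate them. We keep a population of prefixes that represents every feature, so it is adequate whatever the coefficients are. Descriptions of this kind do compose.

The paper has three results.

1. **Scaffold sampling** is exact, and its cost does not involve $Z$ (Section 3).
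2. An **algebra of scaffolds** gives polynomial-time exact sampling for every monotone combination of polynomial growth of a fixed number of finite-state models. The result extends to context-free constraints (Section 4).
3. A **classification** shows that every expression is either tractable by this sampler, followed by at most one rejection stage, or NP-hard (Section 5).

## 2 SAMPLING FROM COMBINATIONS OF LANGUAGE MODELS

Outputs are strings in $\Sigma^L$, where $|\Sigma|,L\ge2$. Shorter outputs are padded with an end marker. A *target* is a function $\varphi:\Sigma^L\to\mathbb R_{\ge0}$ with $Z=\sum_w\varphi(w)>0$, and the task is to sample from $\varphi/Z$. The weight below a prefix is $W(u)=\sum_v\varphi(uv)$. We write $\lfloor x\rfloor_2$ for the largest integer power of two that is at most $x$, with $\lfloor0\rfloor_2=0$. Inequalities between vectors are coordinatewise, and $\log$ has base two.

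**Models.** A *finite-state weight* with $r$ states has the form
$$P(w)=\alpha^\top A(w)\beta,\qquad A(a_1\cdots a_t)=A(a_1)\cdots A(a_t),$$
where the vectors and the $r\times r$ matrices have nonnegative rational entries. It is a *finite-state LM* if it sums to one over $\Sigma^L$. Hidden Markov models are examples. Position-dependent transitions multiply $r$ by at most $L+1$. Running times refer to the bit length of these data, with $L$ in unary.

**Operations.** A function $f:\mathbb R_{\ge0}^K\to\mathbb R_{\ge0}$ is *moderate of degree $D$*, for an integer $D\ge1$, if it is nondecreasing and $f(cx)\le c^Df(x)$ for all $c\ge1$. Equivalently,
$$y\ge x/c\ \text{ and }\ c\ge1\quad\Longrightarrow\quad f(y)\ge f(x)/c^D.\tag{1}$$
Generalized means, including the minimum and the maximum, are moderate. So are products, positive powers, and compositions of moderate operations.

We call $f$ *computable* if, given a rational $x$ and a unary $p$, one can find a dyadic rational in $[f(x),(1+2^{-p})f(x)]$ in polynomial time.

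**Table 1:** Preview of the results. The inputs have scaffolds of width $R$ and distortion $\kappa$, with nonzero features in $[2^{-B},2^B]$. The last column concerns a fixed number $K$ of finite-state LMs.

| Operation | Target | Width | Distortion | Sampling |
|---|---|---|---|---|
| Agree | $\min(P_1,P_2)$ | $R^2(4B+1)$ | $2\kappa$ | polynomial |
| Intersect | $P_1P_2$ | $R^2$ | $\kappa^2$ | polynomial |
| Union | $P_1+P_2$ | $2R$ | $\kappa$ | polynomial |
| Sharpen, temper | $P^\gamma$ | $R$ | $\kappa^\gamma R^{\max(\gamma-1,0)}$ | polynomial |
| Any moderate $f$ | $f(P_1,\dots,P_K)$ | $(R(2B+2))^K$ | $(2\kappa R)^D$ | polynomial |
| With a grammar | $f(P_1,\dots,P_K)\,\mathbb 1[w\in\mathcal L]$ | – | – | polynomial |
| Soft difference | $P_1^2/(P_1+P_2)$ | – | – | polynomial |
| Its other positive powers | $(P_1^2/(P_1+P_2))^\gamma$, $\gamma\ne1$ | – | – | NP-hard |
| Contrast | $P_1^\alpha/P_2^\beta$ | – | – | NP-hard |

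## 3 MODULAR SCAFFOLD SAMPLING

**Scaffolds.** View $\varphi(uv)$ as a matrix with prefixes as rows and suffixes as columns. A scaffold is a collection of rank-one matrices that individually lie below it and jointly cover it.

**Definition 3.1 (Scaffold).** Nonnegative functions $h_1,\dots,h_R$ on prefixes form a *scaffold* for $\varphi$, of *width* $R$ and *distortion* $\kappa\ge1$, if there are nonnegative functions $b_1,\dots,b_R$ on suffixes such that, for all nonempty $u,v$ with $|uv|=L$,

- **(i)** $h_i(u)b_i(v)\le\varphi(uv)$ for every $i$, and
- **(ii)** $\varphi(uv)\le\kappa\sum_i h_i(u)b_i(v)$.

The sampler knows $\kappa$ and never sees the $b_i$. *Expanding* a prefix $u$ returns the features of its children, or their target weights if the children are complete. Here are three sources of scaffolds.

- A finite-state weight has $h_i(u)=(\alpha^\top A(u))_i$ and $b_i(v)=(A(v)\beta)_i$. The distortion is one.
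- For a constraint given by a nondeterministic automaton, $h_i(u)$ indicates that $u$ can reach state $i$, and $b_i(v)$ that $v$ is accepted from it. The distortion is again one.
- Let an arbitrary LM have a summary $s(u)\in\{1,\dots,R\}$. Suppose that equally long prefixes with the same summary give each continuation the same conditional probability up to a factor $\kappa$. Then $h_i(u)=P(u)\mathbb 1[s(u)=i]$ has distortion $\kappa$, with $b_i(v)$ the least conditional probability of $v$ in the class.

The features carry information beyond next-token probabilities, so the query lower bounds of Anonymous (2027) do not apply.

**Example 3.2 (Opposed coins).** Let $P_1$ and $P_2$ emit independent bits that equal 1 with probabilities $0.9$ and $0.1$. Their minimum gives a string with $j$ ones the weight $0.3^L\,9^{-|j-L/2|}$. The target concentrates on nearly balanced strings, while the token-level minimum generates uniform strings. The first MARS descent succeeds with probability $Z\le0.6^L$. The scaffold of Section 4 has one feature for each binary order of magnitude of $P_2(u)/P_1(u)$, and so has width $O(L)$ and distortion 2.

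**The algorithm.** A *sweep* moves a weighted population from left to right and gives each feature the same number of draws.

---
**Algorithm 1** Sweep, with an integer $n\ge64\kappa(L+\ln(2\kappa R^2))$.

1. Give the empty prefix the weight $\lambda(\varepsilon)=1$.
2. For $t=1,\dots,L-1$:
   - **(a)** Expand each $u$ of length $t-1$ with $\lambda(u)>0$. Each child $x=ua$ is a *candidate*, with weight $\lambda^-(x)=\lambda(u)$.
   - **(b)** Compute $H_i=\sum_x\lambda^-(x)h_i(x)$, and ignore features with $H_i=0$ in this step. Put $\hat H_i=\lfloor H_i\rfloor_2$ and $V(x)=\sum_i h_i(x)/\hat H_i$.
   - **(c)** For each $i$, draw $X_{i1},\dots,X_{in}$ with probabilities $\lambda^-(x)h_i(x)/H_i$. All draws are independent.
   - **(d)** Set $\displaystyle\lambda(x)=\sum_{(i,j):\,X_{ij}=x}\frac{H_i}{n\hat H_iV(x)}$.
3. Expand the survivors. Return $\Lambda(ua)=\lambda(u)\varphi(ua)$ and $\hat Z=\sum_w\Lambda(w)$.
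---

The rounding in (b) serves only to keep the numbers short.

Choosing $w$ in proportion to $\Lambda(w)$ would leave a bias. To remove it we use a sweep *pinned at $w$*, defined when $\varphi(w)>0$. After (c), let $x$ be the length-$t$ prefix of $w$. Choose $i$ with probability $h_i(x)/(\hat H_iV(x))$, choose $j$ uniformly, and overwrite $X_{ij}$ by $x$. We write $\mathbb E_w$ for expectation under this process.

---
**Algorithm 2** Exact sampling. Here $S$ denotes the total $\hat Z$ of a fresh sweep.

1. Draw $T$ as a copy of $S$ and hold it fixed.
2. Repeat until a proposal is accepted:
   - Run a sweep. Propose $w$ with probability $\Lambda(w)/(T+\hat Z)$, and propose nothing with the remaining probability.
   - Accept $w$ with probability $\bar p/(16p_w)$, where $\bar p=\mathbb E\frac{T}{T+S}$ and $p_w=\mathbb E_w\frac{T}{T+\hat Z}$.
---

Neither expectation is computed. One ordinary or pinned sweep yields a coin flip with the required bias, and Lemma A.2 divides the two coins.

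**Theorem 3.3 (Exactness and cost).** Given a scaffold of width $R$ and distortion $\kappa$, Algorithm 2 returns an exact sample from $\varphi/Z$ after $O(1)$ expected sweeps. With the least admissible $n$, it makes $O(\kappa RL(L+\log\kappa R))$ expected expansions.

The proof uses (i) and (ii) only after summing them over suffixes. It therefore suffices that, at each length, $W$ be within a factor $\kappa$ of *some unknown* nonnegative combination of the features.

## 4 AN ALGEBRA OF SCAFFOLDS

**Proposition 4.1 (Closure).** Let each $\varphi_k$ have a scaffold of width $R_k$ and distortion $\kappa_k$. The following targets have scaffolds with the stated width and distortion. Their features at a prefix are computed from the input features at that prefix.

1. $\varphi_1\varphi_2$: width $R_1R_2$ and distortion $\kappa_1\kappa_2$.
2. $\varphi_1+\varphi_2$ and $\max(\varphi_1,\varphi_2)$: width $R_1+R_2$ and distortion $\max(\kappa_1,\kappa_2)$.
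3. $\varphi_1^\gamma$ for $\gamma>0$: width $R_1$ and distortion $\kappa_1^\gamma R_1^{\max(\gamma-1,0)}$.

If all nonzero input features lie in $[2^{-B},2^B]$ for an integer $B$, the list continues:

4. $\min(\varphi_1,\varphi_2)$: width $R_1R_2(4B+1)$ and distortion $2\max(\kappa_1,\kappa_2)$.
5. $f(\varphi_1,\dots,\varphi_K)$ for $f$ moderate of degree $D$: width $\prod_k R_k(2B+2)$ and distortion $(2\max_k\kappa_kR_k)^D$.

Rounding an entire feature vector would create exponentially many classes. In (4) and (5), a new feature examines just *one coordinate per model*. This is enough because, for any given suffix, one coordinate carries a polynomial share of that model's weight, and by monotonicity the others can only help. Each split position is approximated directly, so the distortion does not accumulate along the sequence.

**Theorem 4.2 (Moderate combinations are tractable).** Fix $K$ and a computable moderate operation $f$. Given $L$, finite-state weights $P_1,\dots,P_K$, and a context-free grammar for a language $\mathcal L$, let
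$$\varphi(w)=f(P_1(w),\dots,P_K(w))\,\mathbb 1[w\in\mathcal L].$$
If $Z>0$, then $\varphi/Z$ can be sampled exactly from fair random bits in expected polynomial time. Moreover, $Z$ has a fully polynomial randomized approximation scheme. The grammar may be ambiguous.

Appendix A proves the case $\mathcal L=\Sigma^L$. A grammar need not have a narrow scaffold, so Appendix B carries the same construction from prefixes to spans.

Evaluating $Z$ exactly is #P-hard even for the minimum of two product distributions, where $1-Z$ is their total variation distance (Bhattacharyya et al., 2023). The number of models must be bounded, because intersecting one automaton per clause encodes satisfiability.

**Different tokenizers.** Replace each token transition of a finite-state model by a path that spells the token's bytes. The resulting finite-state weight sums over all tokenizations of a text. Theorem 4.2 thus also gives exact byte-level ensembles of finite-state models with different vocabularies.

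## 5 A CLASSIFICATION OF OPERATIONS

An *expression* is built from variables $x_1,\dots,x_K$ and positive rational constants by sums, products, minima, maxima and rational powers. Negative powers are allowed, which gives quotients. In this section all models are positive on $\Sigma^L$, so every expression defines a target.

The *profile* $F$ of an expression $f$ is its tropicalization. Replace $x_k$ by $a_k$, constants by $0$, sums by maxima, products by sums, and a $\gamma$-th power by multiplication by $\gamma$. Keep minima and maxima. By induction, $F$ is Lipschitz and positively homogeneous, and
$$\log f(2^{a_1},\dots,2^{a_K})=F(a)+O(1)\tag{2}$$
uniformly in $a$. Since probabilities are at most one, only $a\le0$ matters.

Put $F^+(a)=\max(F(a),a_1,\dots,a_K)$. Call $f$ *anchored* if there is an index $k$ such that $F(a)\ge a_k$ whenever $a\le0$ and $a_k=\max_ja_j$. In words, some model keeps a constant fraction of its weight on every string for which it is the most confident model.

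**Theorem 5.1 (Dichotomy).** Fix an expression $f$, and consider two conditions on $\{a\le0\}$:

- **(M)** $F$ is nondecreasing.
- **(A)** $f$ is anchored and $F^+$ is nondecreasing.

If either holds, the $f$-combination of positive finite-state LMs can be sampled exactly in expected polynomial time. If neither holds, no expected polynomial-time sampler achieves total variation error at most $1/2$ on all such inputs unless $\mathrm{NP}=\mathrm{RP}$. The hardness holds over a binary alphabet.

**Examples.** Every generalized mean satisfies (M). Contrast, $x_1^\alpha/x_2^\beta$ with $\alpha,\beta>0$, has $F(0,-1)=\beta>0=F^+(0,0)$, so it satisfies neither condition.

The soft difference $x_1^2/(x_1+x_2)$ reweights $P_1$ by the posterior probability that a string came from $P_1$ rather than $P_2$. Its $\gamma$-th power has the profile $\gamma(2a_1-\max(a_1,a_2))$, which is not monotone for any $\gamma>0$.

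- At $\gamma=1$ it is anchored and $F^+=\max(a_1,a_2)$, so (A) holds.
- For $\gamma>1$, anchoring fails at $(-1,-1)$.
- For $\gamma<1$, $F^+$ decreases as $a_2$ rises from $(-1,-1)$.

Thus the soft difference is tractable, and every other positive rational power of it is NP-hard.

**Scope.** The polynomials above can have high degree. We do not show that deployed transformers have narrow scaffolds, and we leave open the minimum of automata with signed parameters. The hardness results apply to any model class that can represent finite-state LMs with polynomial overhead.

## 6 ADDITIONAL RELATED WORK

The operations come from Chan et al. (2026) and Anonymous (2027), whose algebra of envelopes is the model for Section 4. Vergari et al. (2021) chart which operations on probabilistic circuits admit exact evaluation. Theorem 5.1 concerns sampling, where the boundary is different.

The closest algorithms count and sample the words of nondeterministic automata (Arenas et al., 2021) and context-free grammars (Meel & de Colnet, 2026). Sun & Meel (2026) treat a hidden Markov model under a nondeterministic constraint with bounded approximation error. Those targets are special cases of Theorem 4.2. Appendix B takes canonical derivations, sample reuse and the substitution argument from Meel & de Colnet. Unbiased grammar estimators appear in arXiv:2612.23540, and individual sampling rates in arXiv:2612.27744. What we add there is a substitution inequality for nonlinear functions of several weights. For a single power of a linear form, $\ell_p$ row sampling (Cohen & Peng, 2015) offers another way to compress prefixes, and we do not regard that case as our contribution.

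Scaffolds are a weighted form of the rectangle covers of communication complexity. Algorithm 1 draws on sensitivity sampling (Langberg & Schulman, 2010) and the balance heuristic (Veach & Guibas, 1995). Pinning is conditional SMC (Andrieu et al., 2010). Lee et al. (2014) combine conditional SMC with Bernoulli factories for perfect sampling, given a known lower bound on a regeneration probability. In Algorithm 2, an inverse-moment bound takes the place of that knowledge. The division of coins adapts Huber (2016).

## REPRODUCIBILITY STATEMENT

The results are theoretical, and their proofs are in the appendices. They have not been machine-checked.

## REFERENCES

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.

Anonymous. Modular adaptive rejection sampling. Submitted to ICLR, 2027.

M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. #NFA admits an FPRAS. *JACM*, 2021.

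A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. *IJCAI*, 2023.

R. S. M. Chan et al. Ensembling language models with sequential Monte Carlo. arXiv:2603.05432, 2026.

M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

A. Lee, A. Doucet, and K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770, 2014.

K. S. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. *SODA*, 2026.

D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. Preprint, 2025.

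J. Sun and K. S. Meel. Provably tractable NFA-constrained language generation via HMMs. arXiv:2609.40185, 2026.

E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

A. Vergari, Y. Choi, A. Liu, S. Teso, and G. Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. *NeurIPS*, 2021.

*A simple unbiased estimator for #CFG and #DNNF.* arXiv:2612.23540, 2026.

*Towards a faster FPRAS for #CFG.* arXiv:2612.27744, 2026.

# Appendix

## A PROOFS

### A.1 The sampler

**Lemma A.1 (Moments of a sweep).** In Algorithm 1, $\hat Z>0$, $\mathbb E\hat Z=Z$, and $\mathbb E[1/\hat Z]\le2/Z$. For every $w$ with $\varphi(w)>0$ and every nonnegative function $\Phi$,
$$\mathbb E[\Lambda(w)\Phi(\hat Z)]=\varphi(w)\,\mathbb E_w\Phi(\hat Z),\qquad\mathbb E_w\hat Z\le2Z.\tag{3}$$

*Proof.* Let $Y_t=\sum_{|x|=t}\lambda(x)W(x)$, so that $Y_0=Z$ and $Y_{L-1}=\hat Z$. Put $\mu=n/(2\kappa)\ge32(L+\ln(2\kappa R^2))$. Condition on the history before step $t$, and assume inductively that
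$$Y:=Y_{t-1}=\sum_x\lambda^-(x)W(x)>0.$$

*No draw is heavy.* Let $c_i=\sum_{|v|=L-t}b_i(v)$. Summing (i) and (ii) over suffixes gives
$$c_ih_i(x)\le W(x)\le\kappa\sum_{i'}c_{i'}h_{i'}(x).\tag{4}$$
The left inequality implies $c_iH_i\le Y$. A feature with $H_i=0$ vanishes on all candidates. Hence every candidate satisfies
$$W(x)\le\kappa Y\sum_{i:\,H_i>0}\frac{h_i(x)}{H_i}\le\kappa YV(x).$$
Write
$$\rho=\frac{Y_t}{Y}=\frac1n\sum_{i,j}g_i(X_{ij}),\qquad g_i(x)=\frac{H_iW(x)}{\hat H_iV(x)Y}\le2\kappa.$$
Step (d) gives $\mathbb E\lambda(x)=\lambda^-(x)$ when $V(x)>0$, and the other candidates have $W(x)=0$. Thus $\mathbb E\rho=1$. The summands $g_i(X_{ij})/n$ are independent and lie in $[0,1/\mu]$, so their second moments total at most $1/\mu$.

*The inverse moment.* By (4), some $i$ has $c_iH_i\ge Y/(\kappa R)$. Fix it. Its draws satisfy $g_i(x)\ge c_ih_i(x)/(V(x)Y)>0$. Therefore $Y_t>0$, and
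$$\mathbb E\frac1{g_i(X_{ij})}\le\frac{Y}{c_iH_i}\sum_x\lambda^-(x)V(x)\le2\kappa R^2,$$
because the last sum equals $\sum_{i'}H_{i'}/\hat H_{i'}\le2R$.

Let $\rho_j=\rho-g_i(X_{ij})/n$. It is independent of $X_{ij}$ and has mean at least $3/4$. For $U\ge0$ and $s\ge0$ we have $\mathbb Ee^{-sU}\le\exp(-s\mathbb EU+s^2\mathbb EU^2/2)$. Applying this to each summand with $s=\mu/4$ gives $\Pr[\rho_j<1/2]\le e^{-\mu/32}$.

By convexity, $1/\rho\le\frac1n\sum_j1/g_i(X_{ij})$. Also, $\rho<1/2$ implies $\rho_j<1/2$ for every $j$. Consequently
$$\mathbb E\big[\rho^{-1}\mathbb 1[\rho<1/2]\big]\le2\kappa R^2e^{-\mu/32}\le e^{-L}.$$
The identity $1/\rho=2-\rho+(1-\rho)^2/\rho$ now gives
$$\mathbb E[1/\rho]\le1+\frac2\mu+e^{-L}\le1+\frac1{2L}.$$
Iterating over the steps yields $\mathbb E\hat Z=Z$ and $\mathbb E[1/\hat Z]\le e^{1/2}/Z\le2/Z$.

*Pinning.* Suppose the length-$t$ prefix $x$ of $w$ is a candidate. Then $W(x)>0$, so $V(x)>0$. The pinned array of draws has the following density with respect to the ordinary array:
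$$\sum_{i:\,h_i(x)>0}\ \sum_j\frac{h_i(x)}{n\hat H_iV(x)}\cdot\frac{H_i\,\mathbb 1[X_{ij}=x]}{\lambda^-(x)h_i(x)}=\frac{\lambda(x)}{\lambda^-(x)}.$$
The product of these densities over $t$ telescopes to $\Lambda(w)/\varphi(w)$. This proves the identity in (3). Overwriting one draw raises the conditional mean of $\rho$ by at most $1/\mu$, so $\mathbb E_w\hat Z\le(1+1/\mu)^LZ\le2Z$. □

**Lemma A.2 (Division).** Given coins of unknown biases $\bar p$ and $p$ with $0<\bar p\le4p$, one can flip a coin of bias $q=\bar p/(16p)$ using $O(1/p)$ expected flips.

*Proof.* For $s\ge0$, put
$$\theta_s=\frac{2(s+1)}{s+2},\qquad q_s=\theta_sq\le\frac12,\qquad j_s=(s+2)^2.$$
Start a walk at height 1 in stage 0.

To take a step in stage $s$, repeatedly choose uniformly between a coin of bias $\theta_s\bar p/16$ and a coin of bias $p$, and flip the chosen coin. The first is obtained by thinning the $\bar p$-coin. Stop at the first heads, and move down if it came from the first coin and up otherwise. The walk moves down with probability $q_s/(1+q_s)$, and a step takes at most $2/p$ expected flips.

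At height 0, accept. At height $j_s$, enter stage $s+1$ with probability $(1-1/j_s)^{j_s}$, and otherwise reject.

Since $q_s/q_{s+1}=1-1/j_s$, the quantity $q_s^{\text{height}}$, set to zero on rejection, is a bounded martingale with initial value $q$. The upward drift is at least $1/3$, so stage $s$ takes at most $3j_s$ expected steps. It is reached with probability at most $e^{-s}$. The walk therefore stops after $O(1)$ expected steps and accepts with probability $q$. □

**Lemma A.3 (From sweeps to exact samples).** Suppose that ordinary and pinned sweeps satisfy (3), with $\Lambda$ supported where $\varphi>0$. Suppose also that $S>0$ satisfies $\mathbb ES\le2Z$ and $\mathbb E[1/S]\le2/Z$. Then Algorithm 2 is exact and makes $O(1)$ expected calls to these three procedures.

*Proof.* Fix $T$. The function $T/(T+z)$ is convex in $z$ and concave in $1/z$. Jensen's inequality gives
$$p_w\ge\frac{T}{T+2Z},\qquad\frac{T}{T+2Z}\le\bar p\le\frac{2T}{2T+Z}.$$
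Hence $\bar p\le4p_w$ for every $T$ and $w$, and Lemma A.2 applies.

By (3), a round proposes $w$ with probability $\varphi(w)p_w/T$. It therefore returns $w$ with probability $\varphi(w)\bar p/(16T)$. This is proportional to $\varphi(w)$, which proves exactness.

The expected number of rounds is $16T/(\bar pZ)\le16(T+2Z)/Z$. The expected number of calls in one round is
$$1+\sum_w\frac{\varphi(w)p_w}{T}\,O(1/p_w)=1+O(Z/T).$$
By Wald's identity the total is $O(1+T/Z+Z/T)$. Its expectation over $T$ is $O(1)$. □

*Proof of Theorem 3.3.* Apply Lemmas A.1 and A.3 with $S=\hat Z$. An ordinary or pinned sweep makes at most $nRL$ expansions. □

### A.2 The algebra

*Proof of Proposition 4.1.* Denote the factors for $\varphi_k$ by $h^k_i$ and $b^k_i$.

(1) Use the features $h^1_ih^2_j$ and the suffix factors $b^1_ib^2_j$.

(2) Concatenate the two lists.

(3) Raise all factors to the power $\gamma$, and use $(\sum_{i\le R}z_i)^\gamma\le R^{\max(\gamma-1,0)}\sum_iz_i^\gamma$.

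(4) For each pair $i,j$ and each integer $|s|\le2B$, take
$$h(u)=h^1_i(u)\,\mathbb 1\big[2^sh^1_i(u)\le h^2_j(u)<2^{s+1}h^1_i(u)\big],\qquad b(v)=\min\big(b^1_i(v),2^sb^2_j(v)\big).$$
The product $h(u)b(v)$ is at most $\min(h^1_i(u)b^1_i(v),h^2_j(u)b^2_j(v))$, which gives (i). For some $s$ it is at least half of that minimum. Condition (ii) follows from $\min(\sum_iy_i,\sum_jz_j)\le\sum_{i,j}\min(y_i,z_j)$.

(5) For each $k$, choose an index $i_k$ and a level $\theta_k\in\{0\}\cup\{2^s:|s|\le B\}$. Take
$$h(u)=\prod_k\mathbb 1\big[\lfloor h^k_{i_k}(u)\rfloor_2=\theta_k\big],\qquad b(v)=f\big(\theta_1b^1_{i_1}(v),\dots,\theta_Kb^K_{i_K}(v)\big).$$
Monotonicity gives (i). Given $u$ and $v$, let $i_k$ maximize $h^k_i(u)b^k_i(v)$, and let $\theta_k=\lfloor h^k_{i_k}(u)\rfloor_2$. Then $h(u)=1$ and $\varphi_k(uv)\le2\kappa_kR_k\,\theta_kb^k_{i_k}(v)$ for all $k$. Now (1) gives (ii). □

*Proof of Theorem 4.2 for $\mathcal L=\Sigma^L$.* The nonzero forward weights lie in $[2^{-B},2^B]$ for some $B$ polynomial in the input length. Proposition 4.1(5) gives efficiently computable $0/1$ features, with polynomial width and distortion.

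Let $\tilde\varphi$ be a computed dyadic approximation with $\varphi\le\tilde\varphi\le2\varphi$. The same features form a scaffold for $\tilde\varphi$ with twice the distortion. Sample from $\tilde\varphi$ by Theorem 3.3, and accept with probability $\varphi(w)/\tilde\varphi(w)\ge1/2$. To decide acceptance, compare a lazily generated uniform number with increasingly precise approximations. More than $p$ bits are needed with probability $O(2^{-p})$.

It remains to bound the numbers in a sweep. By (b) and (d), the logarithms of the largest and smallest nonzero weights widen their range by only a polynomial amount per step. So each $\hat H_i$ and each $V(x)$ has polynomial bit length. Given these and the draws, the new weights are linear combinations of the old ones, with polynomially many coefficients of polynomial bit length. The length of a common denominator thus grows additively. All arithmetic takes polynomial time, and rational probabilities are sampled exactly in expected polynomial time.

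Finally, (3) gives $\mathbb E\hat Z^2=\sum_w\varphi(w)\mathbb E_w\hat Z\le2Z^2$. Apply this to an approximation $\tilde\varphi$ of the desired precision. A median of means then gives the approximation scheme. □

The same proof applies to any computable operation that is within constant factors of a moderate one on the values that occur. Only the distortion changes, by a constant.

### A.3 The classification

*Proof of Theorem 5.1.* Constants in this proof may depend on $f$. Expressions involve no subtraction, so they are computable on positive inputs.

*Condition (M).* For positive $x$, define
$$f^\circ(x)=2^{F(\log\min(x_1,1),\dots,\log\min(x_K,1))},$$
and put $f^\circ(x)=0$ if some coordinate vanishes. Since $F$ is nondecreasing and Lipschitz, $f^\circ$ is moderate. By (2), it is within constant factors of $f$ on $(0,1]^K$. The preceding proof applies.

*Condition (A).* The expression $g=f+\sum_kx_k$ has profile $F^+$, so it satisfies (M). Sample its target and accept with probability $f/g$. The acceptance rate is $Z/(Z+K)$.

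Let $k$ be an anchoring index. The strings with $P_k(w)<\max_jP_j(w)/(2K)$ have $P_k$-mass at most $1/2$. On every other string, raising $\log P_k(w)$ by at most $\log(2K)$ makes it a largest coordinate. Anchoring, the Lipschitz bound and (2) give $\varphi(w)=\Omega(P_k(w))$ there. Hence $Z=\Omega(1)$, and the acceptance rate is bounded below by a constant.

*Hardness.* Assume that neither condition holds. Take a CNF formula with $d\ge2$ variables and $m$ clauses, at least one of which can be violated. Let $\mathrm{viol}(z)$ count the clauses violated by the assignment $z$. This is a finite-state weight of polynomial size, being a sum of one indicator per clause. Put $\Delta=d+\lceil\log(m+1)\rceil$.

We build positive finite-state weights $Q_k$ with totals in $[1,2^{O(\Delta)}]$. The totals are computable by matrix products, and dividing by them gives LMs $P_k$. By (2) and the Lipschitz bound,
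$$\log\varphi(w)=F(\log Q_1(w),\dots,\log Q_K(w))+O(\Delta).\tag{5}$$
It suffices to ensure that, for a satisfiable formula, strings encoding satisfying assignments carry at least $9/10$ of the target. A sampler with error $1/2$ then finds one with probability at least $2/5$. Stopping it at ten times its expected time bound leaves probability at least $3/10$, which puts SAT in RP.

*Case 1: $F(a)>0$ for some $a\le0$.* By continuity and homogeneity we may take $a$ integral. On $\{0,1\}^d$, set
$$Q_k(z)=2^{Na_k}+\mathrm{viol}(z).$$
By (5), a satisfying assignment has log weight at least $NF(a)-O(\Delta)$. All violating assignments together have log weight at most $O(\Delta)$. Take $N$ to be a large multiple of $\Delta$.

*Case 2: $F\le0$ on $\{a\le0\}$.* Here each model must place its unit mass somewhere, and we need that mass to contribute little to the target. Write $\max a$ for the largest coordinate of $a$. We claim that there are vectors $a\le a'\le0$ and $b^{(1)},\dots,b^{(K)}\le0$, with $b^{(j)}_j=\max b^{(j)}$, such that
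$$F(a')<F(a),\qquad F(b^{(j)})-\max b^{(j)}<F(a)-\max a'\quad\text{for all }j.\tag{6}$$

If $F^+$ is not monotone, choose $a\le a'$ with $F^+(a)>F^+(a')$. Because $F^+(a')\ge\max a'\ge\max a$, we have $F(a)=F^+(a)>\max(F(a'),\max a')$. Take every $b^{(j)}=0$.

Otherwise $f$ is not anchored. For each $j$ there is then a vector $b^{(j)}\le0$ with $b^{(j)}_j=\max b^{(j)}$ and $F(b^{(j)})-\max b^{(j)}<0$. Choose $a,a'$ witnessing the failure of (M), and scale up each $b^{(j)}$ until (6) holds. This proves the claim.

The side conditions define a rational polyhedral cone, and (6) is strict and homogeneous. We may therefore take all the vectors integral. Since $F(a')<0$, continuity and homogeneity also give an integral vector $c\le-1$ with $F(c)\le-1$.

Use binary strings $(\text{tag},z,y)$. The tag has $K$ bits, $z\in\{0,1\}^d$, and $y$ has $O(N)$ bits, enough for the following blocks.

- **Block 0** has tag $0$, and $y$ vanishes after its first $-N\max a'$ bits. Here $Q_k=2^{Na_k}+2^{Na'_k}\,\mathrm{viol}(z)$.
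- **Block $j$**, for $1\le j\le K$, has tag $j$, and $y$ vanishes after its first $-N\max b^{(j)}$ bits. Here $Q_k=2^{Nb^{(j)}_k}$.
- On **all other strings**, $Q_k=2^{N'c_k}$, where $N'\ge L$.

These are finite-state weights of size polynomial in $d,m,N,N'$. Block $k$ contributes exactly $2^d$ to the total of $Q_k$. Each block contributes at most $(m+1)2^d$, and the other strings contribute at most 1. So (5) applies, and the parts of the target have the following weights.

| Part | Logarithm of its total weight |
|---|---|
| Block 0, satisfying $z$ (if any) | $\ge N(F(a)-\max a')-O(\Delta)$ |
| Block 0, violating $z$ | $\le N(F(a')-\max a')+O(\Delta)$ |
| Block $j$ | $\le N(F(b^{(j)})-\max b^{(j)})+O(\Delta)$ |
| Other strings | $\le L-N'+O(\Delta)$ |

Take $N$ to be a large multiple of $\Delta$, and then $N'$ to be a large multiple of $L+N$. By (6), the first part carries at least $9/10$ of the weight. □

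## B CONTEXT-FREE CONSTRAINTS

We complete the proof of Theorem 4.2 by constructing sweeps that satisfy Lemma A.3. As in Appendix A.2, it suffices to sample a dyadic approximation $\tilde\varphi\in[\varphi,2\varphi]$. Put the grammar in Chomsky normal form. Pad the models to $r$ states, and let $A_k$ denote the matrices of $P_k$. Choose a polynomial $B$ so that the nonzero entries of $A_k(u)$ lie in $[2^{-B},2^B]$ for $|u|\le L$.

**Items.** A *node* $q$ is a nonterminal together with a span of positions. Let $\mathcal L_q$ be the set of strings of the span's length that the nonterminal derives. The *root* is the start symbol on the full span.

An *item* is a pair $\delta=(q,u)$ with $u\in\mathcal L_q$. If $|u|\ge2$, its two *children* are given by the first rule and split point, in a fixed order, that derive $u$. They can be found by parsing. The *tree* of $\delta$ consists of $\delta$ and its descendants, and has fewer than $2L$ items.

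**Types.** A *type* $\theta$ specifies, for each $k$, two states $s_k,s'_k$ and a level $\theta_k\in\{0\}\cup\{2^e:|e|\le B\}$. There are $J=(r^2(2B+2))^K$ types. A string $u$ *has* type $\theta$ if $\lfloor A_k(u)[s_k,s_k']\rfloor_2=\theta_k$ for all $k$. Thus $u$ has one type for each choice of states. Define
$$e_\theta(u)=\min\Big(1,\ \min_{k:\,\theta_k>0}\frac{A_k(u)[s_k,s'_k]}{\theta_k}\Big)^{D},\qquad N_{q,\theta}=\sum_{u\in\mathcal L_q}e_\theta(u),\qquad\sigma(q,u)=\sum_{\theta\text{ a type of }u}\frac1{N_{q,\theta}}.$$
If $u\in\mathcal L_q$ has type $\theta$, then $e_\theta(u)=1$ and $N_{q,\theta}\ge1$.

A *subtarget* at $q$ is a function $\psi$ on $\mathcal L_q$ with $g\le\psi\le2g$, where $g(u)$ is a moderate operation of degree $D$ applied to $(\alpha_k^\top A_k(u)\beta_k)_k$ for some nonnegative vectors $\alpha_k,\beta_k$. Write $Z_\psi=\sum_{u\in\mathcal L_q}\psi(u)$. Each $e_\theta$ is a subtarget at every node, and $\tilde\varphi$ is a subtarget at the root.

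**Lemma B.1 (Substitution).** Let $C=(2r^2)^D$, let $\psi$ be a subtarget at $q$, and let $\tau$ be a set of items with disjoint spans inside the span of $q$. Then
$$\sum_{w:\ \tau\subseteq\mathrm{tree}(q,w)}\psi(w)\le2Z_\psi\prod_{\delta\in\tau}C\sigma(\delta).$$

*Proof.* Write $\tau=\{(q_l,u_l):1\le l\le\ell\}$ and fix a string $w$ in the sum. Replacing each $u_l$ by any $u'_l\in\mathcal L_{q_l}$ gives a string $w'\in\mathcal L_q$. Different strings $w$ give disjoint families of replacements, because they differ outside the spans.

Let $x_k(w)=\alpha_k^\top A_k(w)\beta_k$. Expand it over the states at the two ends of each span. There are $r^{2\ell}$ terms. Each is a product of one entry of each $A_k(u_l)$ and a nonnegative coefficient that depends only on the tokens outside the spans.

For each $k$, select a largest term. These choices select a type $\theta^l$ of each $u_l$. Keeping only the selected term in the expansion for $w'$ gives
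$$x_k(w')\ge(2r^2)^{-\ell}\,x_k(w)\prod_le_{\theta^l}(u'_l)^{1/D}.$$
If a selected entry for model $k$ is zero, then $x_k(w)=0$ and the inequality is trivial.

By (1), $\psi(w')\ge\frac12C^{-\ell}\psi(w)\prod_le_{\theta^l}(u'_l)$. The family of $w$ therefore has total weight at least
$$\tfrac12C^{-\ell}\psi(w)\prod_lN_{q_l,\theta^l}\ \ge\ \frac{\psi(w)}{2\prod_lC\sigma(q_l,u_l)}.$$
Sum over the disjoint families. □

**A sweep over spans.** Suppose we have a table of integers $\hat N_{q,\theta}\in[1,|\Sigma|^L]$ for the spans shorter than $L$. An entry is *good* if it is within a factor 2 of $\max(1,N_{q,\theta})$. Define $\hat\sigma$ from the table as $\sigma$ is defined from $N$, and put $\Gamma=20CL$.

Let $\nu^-(\delta)$ be the product of $\nu$ over the children of $\delta$, with the empty product equal to 1. For spans shorter than $L$, let
$$\nu(\delta)=\min\big(\nu^-(\delta),\ 2\lfloor\Gamma\hat\sigma(\delta)\rfloor_2\big),$$
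and give $\delta$ an independent coin of bias $\nu(\delta)/\nu^-(\delta)$.

An item is a *candidate* if the coins of all its proper descendants show heads. By telescoping, this has probability $\nu^-(\delta)$. A candidate is *kept* if its own coin also shows heads. The sweep works upward from short spans, forms candidates from pairs of kept items, and flips only the coins of candidates.

For a subtarget $\psi$ at $q$, set
$$\Lambda(u)=\frac{\psi(u)\,\mathbb 1[(q,u)\text{ is a candidate}]}{\nu^-(q,u)},\qquad\hat Z_\psi=\sum_u\Lambda(u).$$
These quantities use only table entries for spans shorter than that of $q$. *Pinning* an item forces the coins of its proper descendants to heads. This is conditioning on the item being a candidate, so the identity in (3) holds for every table.

**Lemma B.2.** Suppose that the table entries in use are good. With any one item pinned, or with none, $\mathbb E\hat Z_\psi\le\frac32Z_\psi$, and the sweep takes expected polynomial time.

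*Proof.* Let $\mathcal P$ be the set of forced items. It is closed under descendants and has at most $2L$ elements. For an item $\delta$ at $q$,
$$\frac{\Pr[\delta\text{ is a candidate}]}{\nu^-(\delta)}=\prod_{\delta'}\frac1{\nu(\delta')},$$
where $\delta'$ ranges over the maximal forced proper descendants of $\delta$.

Unfolding the minimum expresses each $\nu(\delta')$ as a product of factors $2\lfloor\Gamma\hat\sigma\rfloor_2\ge\Gamma\sigma/2$. The product runs over a possibly empty set of items with disjoint spans in the tree of $\delta'$. The displayed ratio is therefore at most
$$\sum_\tau\mathbb 1[\tau\subseteq\mathrm{tree}(\delta)]\prod_{\delta''\in\tau}\frac2{\Gamma\sigma(\delta'')},$$
where $\tau$ ranges over subsets of $\mathcal P$ with disjoint spans strictly inside the span of $q$.

Multiply by $\psi$ and sum over $\delta$. The empty set contributes $Z_\psi$, and Lemma B.1 bounds the other terms:
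$$\mathbb E\hat Z_\psi\le Z_\psi\Big(1+2\big((1+2C/\Gamma)^{2L}-1\big)\Big)\le(2e^{1/5}-1)Z_\psi\le\tfrac32Z_\psi.$$

For the running time, at most one item per node is forced. Any other candidate $\delta=(q',u)$ is kept with probability at most $4\Gamma\sigma(\delta)/\nu^-(\delta)$, and
$$\sigma(\delta)\le\sum_{\theta:\,N_{q',\theta}\ge1}\frac{e_\theta(u)}{N_{q',\theta}}.$$
Apply the bound just proved to each $e_\theta$. It shows that a node keeps at most $1+6\Gamma J$ items in expectation.

Given the table, populations on disjoint spans are independent. The expected number of pairs examined is thus polynomial. All values of $\nu$ are powers of two, and the values of each subtarget we use share a denominator of polynomial length. The arithmetic is therefore polynomial as well. □

*Proof of Theorem 4.2, completed.* With good entries, Lemma B.2 and the identity in (3) give $\mathbb E\hat Z_\psi=Z_\psi$ and $\mathbb E\hat Z_\psi^2\le\frac32Z_\psi^2$ for an ordinary sweep.

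Build the table in order of span length. Estimate each $N_{q,\theta}=Z_{e_\theta}$ within a factor $4/3$ by a median of means, clip the result to $[1,|\Sigma|^L]$, and round it to the nearest integer. Using a number of sweeps polynomial in the input length and in $\log(1/\eta)$, all entries are good with probability at least $1-\eta$.

Bad tables do bounded damage. For every table, $\nu^-\ge|\Sigma|^{-L^2}$, and so $\hat Z_\psi\le|\Sigma|^{L^2}Z_\psi$. Every sweep also takes at most $|\Sigma|^{O(L)}$ times a polynomial number of steps. Take $\eta=|\Sigma|^{-C'L^2}$ for a large constant $C'$, and let each ordinary or pinned call build a fresh table before it sweeps. Averaging over the table gives both parts of (3) for $\tilde\varphi$, and each call takes expected polynomial time.

It remains to supply $S$. Computability gives a known polynomial $B'$ with $Z_{\tilde\varphi}\in[2^{-B'},2^{B'}]$. Estimate $Z_{\tilde\varphi}$ within a factor $4/3$, with failure probability at most $2^{-2B'-1}$, and clip the estimate to this interval. The result $S$ satisfies $\mathbb ES\le2Z_{\tilde\varphi}$ and $\mathbb E[1/S]\le2/Z_{\tilde\varphi}$.

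Lemma A.3 now yields an exact sample from $\tilde\varphi$ after $O(1)$ expected calls. Each call takes expected polynomial time whatever the preceding history. The rejection step of Appendix A.2 converts the result into an exact sample from $\varphi$. The second-moment argument of Appendix A.2 gives the approximation scheme, and truncating long runs before taking the median makes its time bound worst-case. □
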